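\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cl}{\mathbf{c}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fk}{\mathfrak{k}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\depth}{depth}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
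\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\title{Recovering a local ring from the Markov chain of its random cokernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov has shown that the cokernels of the corners of a Haar random matrix over a profinite local ring $R$ form a reversible Markov chain. We ask whether $R$ can be recovered from this chain when its states carry no labels. We work with complete Noetherian local rings with finite residue field. Among these, the chain determines $R$ whenever $\dim R/\p\geq 2$ for every associated prime $\p$. For rings of prime characteristic other than fields, this condition is also necessary. If $R$ has depth at least two, then every isomorphism of chains comes from a unique isomorphism of rings, possibly composed with transposition. This last statement fails for every ring of depth one whose residue field has more than two elements.
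\end{abstract}

\section{Introduction}

In \cite{Lvov}, Lvov attaches a family of reversible Markov chains to every profinite local ring. We ask how much of the ring these chains remember.

Throughout, $(R,\m)$ and $(S,\n)$ are commutative complete Noetherian local rings with finite residue field, and the word \emph{ring} has this meaning. The residue field of $R$ is $k$. It has $q$ elements and characteristic $p$.

\paragraph{The chains}
Call two matrices over $R$ equivalent if, after identity blocks are added to them, they differ by invertible row and column operations. Write $\cl(A)$ for the class of $A$, and $\CC_u(R)$ for the set of classes of $n\times(n+u)$ matrices, with $n$ arbitrary. A class in $\CC_u(R)$ is determined by its cokernel.

\begin{theorem*}[{\cite[\S\S4--6]{Lvov}}]
Bordering a matrix by one row and one column of independent Haar random entries defines a Markov chain $\Delta_u(R)$ on $\CC_u(R)$. It has a unique stationary measure $\mu_u$, which is the limiting law of the class of a Haar random $n\times(n+u)$ matrix. The chain is reversible with respect to $\mu_u$.
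\end{theorem*}

\paragraph{Finite fields and discrete valuation rings}
Over a finite field, the state of the chain is a corank, and the transition probabilities reveal the size of the field. Over a discrete valuation ring, the state is a Smith normal form, and the transition probabilities again depend only on $q$. Thus $\Z_p$ and $\F_p[[t]]$ give the same chain, and both can be studied through the combinatorics of partitions.

\paragraph{Main results of this paper}
These examples suggest two questions.
\begin{itemize}
\item Do $\Z_p[[x]]$ and $\F_p[[t,x]]$ also give the same chain? In general, when does the chain determine the ring?
\item Ring automorphisms and transposition are symmetries of $\Delta_0(R)$. Are there any others?
\end{itemize}

The state spaces are often uncountable, so we compare chains up to null sets. We let $\Delta_u$ act on real functions, by averaging over one step.

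\begin{definition}
An \emph{isomorphism} $\Delta_u(R)\to\Delta_v(S)$ is an isomorphism of probability spaces $T:(\CC_u(R),\mu_u)\to(\CC_v(S),\mu_v)$, modulo null sets, such that $\Delta_u(f\circ T)=(\Delta_vf)\circ T$ for all $f\in L^2(\mu_v)$. It is \emph{standard} if, for some ring isomorphism $\sigma:R\to S$, it has one of the forms
\begin{equation}
\label{eqn:standard}
\cl(A)\mapsto\cl(\sigma A)\qquad\text{or}\qquad \cl(A)\mapsto\cl(\sigma A^{\mathsf T}).
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:ring}
Let $R$ be a ring.
\begin{itemize}
\item[(A)] Suppose that $\dim R/\p\geq2$ for every associated prime $\p$ of $R$. If $\Delta_u(R)\cong\Delta_v(S)$ for some ring $S$ and some $u,v\in\Z$, then $S\cong R$ and $v=\pm u$.
\item[(B)] Suppose that $pR=0$, that $R$ is not a field, and that $\dim R/\p\leq 1$ for some associated prime $\p$. Then there is a ring $S$ with $pS\neq0$ such that $\Delta_u(R)\cong\Delta_u(S)$ for all $u\in\Z$.
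\end{itemize}
\end{theorem}

In particular, the chain of $\Z_p[[x]]$ is not the chain of any other ring. In prime characteristic, Theorem~\ref{thm:ring} is a complete answer: a ring other than a field is determined by its chain exactly when the hypothesis of (A) holds. Part (B) also applies to non-reduced rings. For example, its proof shows that $\F_p[[t,x]]/(x^2)$ and $(\Z/p^2)[[t]]$ have the same chains.

\begin{theorem}
\label{thm:rigid}
Let $R$ be a ring and let $u\in\Z$.
\begin{itemize}
\item[(A)] If $\depth R\geq2$, then every isomorphism $\Delta_u(R)\to\Delta_v(S)$ is standard, and has exactly one expression of the form \eqref{eqn:standard}. In particular,
\[
\Aut\Delta_0(R)\cong\Aut(R)\times\Z/2,\qquad \Aut\Delta_u(R)\cong\Aut(R)\quad\text{for }u\neq0.
\]
\item[(B)] If $\depth R=1$ and $q>2$, then there is a non-standard isomorphism $\Delta_u(R)\to\Delta_u(S)$ for some ring $S$.
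\end{itemize}
\end{theorem}

\begin{remark}
The isomorphisms constructed in the two parts (B) are homeomorphisms, and they respect the transition probabilities from every state. So both theorems also hold for this stricter notion of isomorphism.
\end{remark}

\subsection{Approach}

The reconstruction has three steps.
\begin{itemize}
\item For a finite module $M$, consider the function $A\mapsto|\Hom(\coker A,M)|$. We characterize these functions using only the eigenfunctions of the chain and the values that they take.
\item An isomorphism of chains therefore gives a bijection between finite modules. This bijection respects direct sums and subquotients, and so it identifies the two lattices of open ideals.
\item Under the hypothesis of Theorem~\ref{thm:ring}(A), the lattice of open ideals contains a projective plane over every $R/\m^j$. Coordinatizing these planes recovers $R$. In depth at least two, we find projective spaces placed well enough to recover the whole bijection on modules.
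\end{itemize}
For the converse, we construct a ring that maps onto both $R$ and $S$, and lift matrices to it along their Smith normal forms.

\subsection{Outline}

In \S\ref{sec:states} we describe the state space. The first two steps above are carried out in \S\ref{sec:hom} and \S\ref{sec:bijection}. Theorem~\ref{thm:ring}(A) is proved in \S\ref{sec:lattice}, and Theorem~\ref{thm:rigid}(A) in \S\ref{sec:depthtwo}. The two parts (B) are proved in \S\ref{sec:close} and \S\ref{sec:depthone}. In \S\ref{sec:comments} we show that the hypothesis $pR=0$ cannot be dropped from Theorem~\ref{thm:ring}(B).

\subsection{Previous work}

The fact that a discrete valuation ring enters only through $q$ belongs to the theory of Hall polynomials \cite[Chapter II]{Macdonald}. Explicit laws for corners of Haar random matrices were found by Van Peski \cite{VanPeski}. We know of no earlier work on recovering a ring from these chains, or on their automorphisms.

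Several of our tools are borrowed. For $R=\Z_p$ and $u=0$, Lemma~\ref{lem:eigen} is due to Lvov \cite{LvovWalk}. The inversion formula in the proof of Lemma~\ref{lem:dense} is of the kind used by Sawin and Wood \cite{SawinWood} for the moment problem. Distinguishing finite structures by counting homomorphisms is an idea of Lov\'asz \cite{Lovasz}. Lemma~\ref{lem:projective} is a form of the fundamental theorem of projective geometry; see \cite{Baer,OS} for versions over rings. That theorem is also used in \cite{KLOS} to recover varieties from their Zariski topology. The construction of \S\ref{sec:close} is modelled on Kazhdan's comparison of Hecke algebras over close local fields \cite{Kazhdan}, although we do not use his theorem.

\section{The state space}
\label{sec:states}

Transposition is an isomorphism $\Delta_u(R)\to\Delta_{-u}(R)$, and it commutes with ring isomorphisms. We may therefore assume that $u,v\geq0$, and we do so until the end of \S\ref{sec:depthtwo}.

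We allow matrices with no rows or no columns. A matrix is \emph{minimal} if its entries lie in $\m$. Every class contains a minimal matrix, and we write $r$ for the number of its rows. By the uniqueness of minimal free resolutions \cite[Theorem 20.2]{Eisenbud}, two matrices of the same size with isomorphic cokernels lie in the same $GL\times GL$ orbit. Hence
\[
\CC_u(R)=\bigsqcup_{r}\ GL_r(R)\backslash \Mat_{r\times(r+u)}(\m)/GL_{r+u}(R).
\]
We give $\CC_u(R)$ the topology of this disjoint union of compact metrizable spaces.

Condition a Haar random matrix on its reduction modulo $\m$. Taking a Schur complement gives an equivalent minimal matrix whose entries are independent and Haar random in $\m$. Together with the classical law of the corank over $k$, this describes $\mu_u$. Given $r$, the minimal matrix is Haar random over $\m$, and
\begin{equation}
\label{eqn:tail}
\mu_u(r=i)=q^{-i(i+u)}\,\frac{\prod_{a>i}(1-q^{-a})}{\prod_{a=1}^{i+u}(1-q^{-a})}=O(q^{-i^2}).
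\end{equation}
In particular $\mu_u$ has full support. Continuous functions that agree almost everywhere are therefore equal.

\begin{definition}
Let $M$ be a finite $R$-module, and let $A$ be a matrix with cokernel $X$. Put
\[
h_M(A)=|\Hom(X,M)|,\qquad s_M(A)=|\Sur(X,M)|.
\]
Let $\HH$ be the real span of the functions $h_M$ on $\CC_u(R)$.
\end{definition}

Since $h_M=\sum_{L\subseteq M}s_L$, the $s_M$ also span $\HH$. These functions are continuous and at most $|M|^r$. By \eqref{eqn:tail}, they have finite moments of all orders.

They also separate the points of $\CC_u(R)$. Indeed, $X/\m^jX$ is the largest module $M$ killed by $\m^j$ with $s_M(A)\neq0$. If two minimal matrices give the same $X/\m^jX$ for all $j$, then they lie in the same orbit modulo every $\m^j$. By compactness, they lie in the same orbit.

We write $M[\fa]$ for the submodule killed by an ideal $\fa$, and put
\[
\gen M=\dim_kM/\m M,\qquad \soc M=\dim_kM[\m].
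\]
There are only finitely many isomorphism classes of modules of any given finite order.

\section{The functions $h_M$ are intrinsic}
\label{sec:hom}

\begin{theorem}
\label{thm:intrinsic}
\leavevmode
\begin{itemize}
\item[(A)] $\HH$ is the span of the eigenfunctions of $\Delta_u$ that lie in $L^4(\mu_u)$.
\item[(B)] The $h_M$, indexed by isomorphism classes, are a basis of $\HH$. They are exactly the functions in $\HH$ that take values in $\{1,q,q^2,\dots\}$ almost everywhere and have essential infimum $1$.
\end{itemize}
\end{theorem}

We will use three lemmas. Define $E_M\in\HH$, by induction on $|M|$, through
\begin{equation}
\label{eqn:defE}
s_M=\sum_{K\subseteq M}|K|^{-u}E_{M/K}.
\end{equation}
Then
\begin{equation}
\label{eqn:expansion}
h_M=\sum_Nw_u(M,N)E_N,\qquad\text{where}\quad w_u(M,N)=\sum_{\substack{K\subseteq L\subseteq M\\ L/K\cong N}}|K|^{-u}.
\end{equation}

\begin{lemma}
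\label{lem:eigen}
$\Delta_uE_M=|M|^{-1}E_M$.
\end{lemma}

\begin{proof}
Let $A$ have size $n\times(n+u)$. A surjection from the cokernel of $\left[\begin{smallmatrix}A&b\\ b'&c\end{smallmatrix}\right]$ to $M$ is a row vector $(x,y)\in M^n\times M$, whose entries generate $M$, such that
\[
xA+yb'=0,\qquad xb+yc=0.
\]
Fix a generating vector $(x,y)$, and let $b,b',c$ be Haar random. The two equations are independent events. The second has probability $|M|^{-1}$. The first has probability $|Ry|^{-n-u}$ if $xA\equiv0$ modulo $Ry$, and probability $0$ otherwise. For a given $y$, the number of $x$ that contribute is $|Ry|^ns_{M/Ry}(A)$. Hence
\[
\Delta_us_M=\frac1{|M|}\sum_{y\in M}|Ry|^{-u}s_{M/Ry}
=\sum_{K\subseteq M}|K|^{-u}\,\frac{|K|}{|M|}\,E_{M/K}.
\]
Compare this with \eqref{eqn:defE}, and use induction on $|M|$.
\end{proof}

\begin{lemma}
\label{lem:dense}
$\HH$ is dense in $L^{4/3}(\mu_u)$.
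\end{lemma}

\begin{proof}
The countable partitions of $\CC_u(R)$ according to $\bar X=X/\m^jX$ become finer as $j$ grows, and they separate points. So they generate the Borel sets. It suffices to approximate the indicator of $\{\bar X\cong N\}$, for a fixed $j$ and a fixed finite module $N$.

Let $f_i$ count the pairs $(\phi,U)$, where $\phi\in\Sur(\bar X,N)$ and $U\subseteq\ker\phi$ satisfies $\ker\phi/U\cong k^i$. Sort these pairs by the isomorphism class $M$ of $\bar X/U$. This gives
\[
f_i=\sum_M\frac{s_M}{|\Aut M|}\cdot\#\{\phi'\in\Sur(M,N):\ker\phi'\cong k^i\},
\]
where $M$ runs over the modules of order $q^i|N|$ killed by $\m^j$. Thus $f_i\in\HH$. On the other hand, $f_i=\sum_\phi\binom{\gen\ker\phi}{i}_q$. The $q$-binomial theorem states that
\[
\sum_i z^iq^{\binom i2}\binom li_q=\prod_{a=0}^{l-1}(1+zq^a).
\]
Taking $z=-1$, we obtain the pointwise identity
\[
\sum_{i\geq0}(-1)^iq^{\binom i2}f_i=|\Aut N|\cdot 1_{\{\bar X\cong N\}}.
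\]
We have $\gen\ker\phi\leq r+\dim_k\mathrm{Tor}_1^R(N,k)$, and there are at most $|N|^r$ maps $\phi$. Taking $z=1$, we see that all partial sums are bounded in absolute value by $q^{r^2/2+O(r+1)}$. This bound lies in $L^{4/3}$ by \eqref{eqn:tail}. Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:distinct}
If $M_1,\dots,M_l$ are pairwise non-isomorphic finite modules, there is a square matrix $B$ for which the numbers $h_{M_i}(B)$ are distinct.
\end{lemma}

\begin{proof}
Suppose that $h_M$ and $h_N$ agree on all square matrices. The $1\times1$ zero matrix gives $|M|=|N|$. Adding a zero column does not change $h_M$, and adding a zero row multiplies it by $|M|$. So $h_M$ and $h_N$ agree on all matrices, and $|\Hom(X,M)|=|\Hom(X,N)|$ for all finite $X$. Sort homomorphisms by their kernels. By induction on $|X|$, the numbers of injections $X\to M$ and $X\to N$ agree. Taking $X=M$ gives $M\cong N$.

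Now choose, for each pair of indices, a square matrix that distinguishes the two modules. Let $B$ be a block sum of these matrices, with multiplicities. Each equality $h_{M_i}(B)=h_{M_j}(B)$ with $i\ne j$ is a non-trivial linear condition on the multiplicities, so all these equalities can be avoided.
\end{proof}

\paragraph{Deduction of Theorem~\ref{thm:intrinsic}}
By Lemma~\ref{lem:eigen}, $\HH$ is spanned by eigenfunctions in $L^4$. Conversely, let $f\in L^4$ be an eigenfunction with eigenvalue $\lambda$. Subtract its orthogonal projection onto the span of the finitely many $E_M$ with $|M|^{-1}=\lambda$. The remainder lies in $L^4$. It is orthogonal to every $E_M$, because $\Delta_u$ is self-adjoint. By Lemma~\ref{lem:dense} it is zero. This proves (A).

For (B), let $f=\sum_{i=1}^la_ih_{M_i}$, where $l\geq 1$, the $a_i$ are non-zero and the $M_i$ are pairwise non-isomorphic. Take $B$ from Lemma~\ref{lem:distinct}, and order the numbers $\lambda_i=h_{M_i}(B)$ so that $\lambda_1>\dots>\lambda_l$. They are powers of $q$. Let $B_n$ be the block sum of $n$ copies of $B$, with $u$ zero columns added. Then
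\[
f(B_n)=\sum_ia_i\lambda_i^n.
\]
So $f\neq0$, which proves linear independence.

Suppose that the values of $f$ are powers of $q$ almost everywhere. By continuity they are so everywhere. Then $f(B_n)/\lambda_1^n$ lies in $q^{\Z}$ and converges to $a_1\neq0$, so it is eventually constant. This forces $l=1$. Finally, each $h_M$ has minimum $1$, attained at $B_0$. So $f=a_1h_{M_1}$ has essential infimum $1$ exactly when $a_1=1$. \qed

\section{The bijection on finite modules}
\label{sec:bijection}

The open ideals of $R$ are the ideals of finite index, including $R$ itself.

\begin{theorem}
\label{thm:bijection}
Let $T:\Delta_u(R)\to\Delta_v(S)$ be an isomorphism, with $u,v\geq0$. Then $u=v$, and there is a unique bijection $\Phi$, from isomorphism classes of finite $R$-modules to those of finite $S$-modules, with $h_{\Phi M}\circ T=h_M$. It has the following properties.
\begin{itemize}
\item[(A)] $\Phi(M\oplus N)\cong\Phi M\oplus\Phi N$, $\ |\Phi M|=|M|$, and $w_u(\Phi M,\Phi N)=w_u(M,N)$.
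\item[(B)] There is an isomorphism $\varphi$ between the lattices of open ideals of $R$ and $S$ with $\ann\Phi M=\varphi(\ann M)$. It preserves indices, and $\varphi(\m^j)=\n^j$.
\item[(C)] $\Phi(R/I)\cong S/\varphi(I)$ for all open $I$, possibly after composing $T$ with transposition in the case $u=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:intrinsic}(A), composition with $T$ identifies the spaces $\HH$ of the two chains. The largest eigenvalue below $1$ on $\HH$ is $1/q$, so the residue fields have the same size. Theorem~\ref{thm:intrinsic}(B) now gives $\Phi$.

(A) The first statement follows from $h_{M\oplus N}=h_Mh_N$. The expansion \eqref{eqn:expansion} is unitriangular, so the $E_M$ are a basis of $\HH$. The smallest eigenvalue occurring in $h_M$ is $|M|^{-1}$, and the corresponding component is $E_M$. Hence $|\Phi M|=|M|$ and $E_{\Phi M}\circ T=E_M$. Comparing coefficients gives $w_v(\Phi M,\Phi N)=w_u(M,N)$. Since $w_u(k,0)=1+q^{-u}$, we get $u=v$.

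(B) The module $R/\ann M$ embeds in a power of $M$. So $\ann M\subseteq\ann N$ if and only if $N$ is a subquotient of a power of $M$, that is, if and only if $w_u(M^n,N)>0$ for some $n$. By (A), $\Phi$ and its inverse preserve this relation. Every open ideal is an annihilator, so we obtain $\varphi$. A lattice isomorphism preserves colengths, and hence indices. It sends $\m I$ to $\n\varphi(I)$, because $\m I$ is the intersection of the maximal submodules of $I$.

(C) A subquotient of $M$ of order $|M|/q$ is either a maximal submodule or the quotient by a simple submodule. Therefore
\[
\sum_{|N|=|M|/q}w_u(M,N)=\frac{q^{\gen M}-1}{q-1}+q^{-u}\,\frac{q^{\soc M}-1}{q-1}.
\]
So $\Phi$ preserves $q^{\gen M}+q^{\soc M-u}$. A sum of two powers of $q$ determines the unordered pair of exponents. It follows that, for each $M$, the number $\gen\Phi M$ is either $\gen M$ or $\soc M-u$.

Suppose that $\gen\Phi M_0\neq\gen M_0$ for some $M_0$. For any $M$, the first alternative then fails for $M\oplus M_0^n$ when $n$ is large. Thus
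\[
\gen\Phi M+n\gen\Phi M_0=\soc M+n\soc M_0-u
\]
for all large $n$. Hence $\gen\Phi M=\soc M-u$ for every $M$, and $M=0$ gives $u=0$.

Let $M^\vee$ be the Pontryagin dual of $M$. For a square matrix $A$ we have $h_M(A^{\mathsf T})=h_{M^\vee}(A)$, since an endomorphism of a finite abelian group and its dual have kernels of the same order. So composing $T$ with transposition replaces $\Phi$ by $M\mapsto\Phi(M^\vee)$. As $\soc M^\vee=\gen M$, we can arrange in every case that $\Phi$ preserves $\gen$. Then $\Phi(R/I)$ is cyclic with annihilator $\varphi(I)$.
\end{proof}

\section{The lattice of open ideals; the proof of Theorem~\ref{thm:ring}(A)}
\label{sec:lattice}

We need two lemmas, which are proved at the end of the section.

\begin{lemma}
\label{lem:projective}
Let $\bar R$ be a non-zero finite quotient of $R$. Let $V=\bar R^{\,l}$ with $l\geq2$, and let $G=\bar R\oplus V$. Let $\psi$ be an isomorphism from the submodule lattice of $G$ to that of a finite $S$-module $G'$. Then there are a ring isomorphism $\sigma:\bar R\to S/\ann G'$ and a $\sigma$-semilinear bijection $\theta:V\to\psi(V)$ such that $\theta(W)=\psi(W)$ for every submodule $W\subseteq V$.
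\end{lemma}

\begin{lemma}
\label{lem:subquotient}
Suppose that $\dim R/\p\geq2$ for every associated prime $\p$. For all $j,l\geq1$, there are open ideals $I\subseteq J$ with $J/I\cong(R/\m^j)^l$.
\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:ring}(A)}
Theorem~\ref{thm:bijection} gives $u=v$ and the lattice isomorphism $\varphi$. Choose open ideals with $J/I\cong(R/\m^j)^3$. Then $\varphi$ identifies the submodule lattices of $J/I$ and $\varphi(J)/\varphi(I)$. By Lemma~\ref{lem:projective}, the ring $R/\m^j$ is isomorphic to a quotient of $S$, and hence to a quotient of $S/\n^j$. But $|S/\n^j|=|R/\m^j|$ by Theorem~\ref{thm:bijection}(B). So $R/\m^j\cong S/\n^j$.

The sets of isomorphisms $R/\m^j\to S/\n^j$ thus form an inverse system of non-empty finite sets. An element of the inverse limit is an isomorphism $R\to S$. \qed

\subsection{The proof of Lemma~\ref{lem:projective}}

Let $e_0,\dots,e_l$ be the standard basis of $G$, with $V$ spanned by $e_1,\dots,e_l$. A non-zero finite module is cyclic exactly when it has a unique maximal submodule. So $G'$ is the direct sum of the cyclic modules $\psi(Re_i)$. Choose a generator $e_0'$ of $\psi(Re_0)$.

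For $i\geq1$, the module $R(e_0+e_i)$ is a complement of both $Re_0$ and $Re_i$ in their sum. Its image under $\psi$ is therefore the graph of an isomorphism $\psi(Re_0)\to\psi(Re_i)$. Write this graph as $S(e_0'+e_i')$, with $e_i'\in\psi(Re_i)$. Then $e_0',\dots,e_l'$ is a basis of $G'$ over $\bar S=S/\ann G'$.

The complements of $V$ in $G$ are the modules $R(e_0+z)$ with $z\in V$, each occurring once. The same holds in $G'$. So the equation
\[
\psi\big(R(e_0+z)\big)=S\big(e_0'+\theta(z)\big)
\]
defines a bijection $\theta:V\to\psi(V)$, with $\theta(0)=0$ and $\theta(e_i)=e_i'$. For $W\subseteq V$, we have $z-z'\in W$ exactly when $R(e_0+z)+W=R(e_0+z')+W$. Hence
\begin{equation}
\label{eqn:congruence}
z-z'\in W\iff\theta(z)-\theta(z')\in\psi(W).
\end{equation}
Taking $z'=0$ gives $\theta(W)=\psi(W)$. In particular $\theta(Rz)=S\theta(z)$, since $Rz$ is the smallest submodule containing $z$.

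Apply \eqref{eqn:congruence} to the coordinate hyperplanes. We find that $\theta(\sum a_ie_i)=\sum\sigma_i(a_i)e_i'$, for bijections $\sigma_i:\bar R\to\bar S$ that preserve $0$ and $1$. Since $\theta(R(e_i+e_j))=S(e_i'+e_j')$ for $i\ne j$, the $\sigma_i$ are all equal. Call this map $\sigma$.

In \eqref{eqn:congruence}, take $W=R(e_1+e_2)$, $z=(a+b)e_1+be_2$ and $z'=ae_1$. This gives $\sigma(a+b)=\sigma(a)+\sigma(b)$. Finally, $\theta(be_1+abe_2)$ lies in $S(e_1'+\sigma(a)e_2')$, which gives $\sigma(ab)=\sigma(a)\sigma(b)$. \qed

\subsection{The proof of Lemma~\ref{lem:subquotient}}

We will use Chevalley's lemma: if submodules $K_n$ of a finitely generated module $D$ decrease to $K$, then for each $j$ we have $K_n\subseteq K+\m^jD$ for large $n$. In our setting this is immediate from the compactness of $D$.

It suffices to show that, for each $j$, the module $(R/\m^j)^2$ is a subquotient of some $R/\m^{j'}$. Iterating this statement gives arbitrarily large $l$.

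Choose $x\in\m$ outside all the associated primes. Let $\p$ be an associated prime. By the principal ideal theorem, the primes minimal over $\p+xR$ have height one in $R/\p$, so none of them is $\m$. Choose $y\in\m$ outside all these primes, for all $\p$. A prime minimal over $\p+yR$ also has height one in $R/\p$. It cannot contain $x$, for it would then be minimal over $\p+xR$. Thus every associated prime lies in a prime that contains $x$ but not $y$, and in a prime that contains $y$ but not $x$.

Consider the decreasing ideals
\[
K_n=\{a\in R: y^ia\in x^nR\text{ for some }i\}.
\]
Their intersection is zero. Otherwise it contains an element $a$ whose annihilator is an associated prime $\p$. Take a prime $\q\supseteq\p$ containing $x$ but not $y$. The image of $a$ in $R_\q$ is non-zero and lies in every $x^nR_\q$, contrary to Krull's intersection theorem.

So $K_n\subseteq\m^j$ for large $n$, and the same holds with $x$ and $y$ exchanged. For such $n$, every relation $ax^n+by^n=0$ has $a,b\in\m^j$. With $J=(x^n,y^n)$, this says that $J/\m^jJ\cong(R/\m^j)^2$. This is a finite submodule of $R/\m^jJ$, so it injects into $R/(\m^jJ+\m^{j'})$ for large $j'$. \qed

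\section{Rings of depth at least two; the proof of Theorem~\ref{thm:rigid}(A)}
\label{sec:depthtwo}

Assume that $\depth R\geq2$. Since $\depth R\leq\dim R/\p$ for every associated prime $\p$, the results of \S\ref{sec:lattice} apply. Let $T$, $\Phi$ and $\varphi$ be as in Theorem~\ref{thm:bijection}, normalized so that (C) holds.

We know $\Phi$ on cyclic modules. The next two lemmas will let us pass from these to all finite modules.

\begin{lemma}
\label{lem:torsion}
If $C$ is a finite cyclic module, then $\Phi(C[\m^j])\cong(\Phi C)[\n^j]$.
\end{lemma}

\begin{proof}
Let $\sub(C,N)$ be the number of submodules of $C$ isomorphic to $N$. Then
\[
w_u(R/I,N)=\sum_{I'\supseteq I}|I'/I|^{-u}\sub(R/I',N).
\]
By Theorem~\ref{thm:bijection} and induction on the index of $I$, we get $\sub(\Phi C,\Phi N)=\sub(C,N)$ for all finite cyclic $C$. Moreover, $\Phi$ preserves orders, and $\m^jN=0$ exactly when $\n^j\Phi N=0$. The lemma follows, since $C[\m^j]$ is the unique submodule of largest order that is killed by $\m^j$.
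\end{proof}

\begin{lemma}
\label{lem:summand}
For all $j,l\geq1$, there is a finite cyclic module $C$ such that $(R/\m^j)^l$ is a direct summand of $C[\m^{2j}]$.
\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:rigid}(A)}
Fix $j\geq2$. Put $\bar R=R/\m^j$, $V=\bar R^{\,j}$ and $G=\bar R\oplus V$. By Lemma~\ref{lem:summand}, there is a finite module $C=R/I$ with
\[
C[\m^{2j}]=G\oplus Y
\]
for some $Y$. Let $C'=S/\varphi(I)$. Then $\varphi$ induces an isomorphism $\psi$ between the submodule lattices of $C$ and $C'$, and $\Phi(C/U)\cong C'/\psi(U)$ for every $U\subseteq C$.

The series $C[\m]\subseteq C[\m^2]\subseteq\cdots$ is determined by the lattice: each term is the sum of the preceding term and the submodules that cover it. Hence
\[
C'[\n^{2j}]=\psi(G)\oplus\psi(Y),\qquad \n^j\psi(G)=0.
\]

Let $U\subseteq G$. If $z\in C$ and $\m^jz\subseteq U$, then $\m^{2j}z=0$. Therefore
\[
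(C/U)[\m^j]=G/U\oplus Y[\m^j].
\]
The same argument applies to $C'/\psi(U)$. Lemma~\ref{lem:torsion}, applied to $C/U$, now gives
\[
\Phi(G/U)\oplus\Phi(Y[\m^j])\cong\psi(G)/\psi(U)\oplus\psi(Y)[\n^j].
\]
The case $U=G$ shows that the second summands are isomorphic. By the Krull--Schmidt theorem we may cancel them, and we obtain
\begin{equation}
\label{eqn:quotients}
\Phi(G/U)\cong\psi(G)/\psi(U)\qquad\text{for all }U\subseteq G.
\end{equation}

Apply Lemma~\ref{lem:projective} to $G$ and $\psi(G)$. As in \S\ref{sec:lattice}, comparing orders shows that the target of $\sigma$ is $S/\n^j$. Write $\sigma_*M$ for a module $M$ transported along $\sigma$. Taking $U=\bar R\oplus W$ in \eqref{eqn:quotients}, with $W\subseteq V$, we find
\[
\Phi(V/W)\cong\psi(V)/\psi(W)\cong\sigma_*(V/W).
\]
Every module of length at most $j$ is a quotient of $V$.

Let $\Sigma_j$ be the set of isomorphisms $\sigma:R/\m^j\to S/\n^j$ such that $\Phi M\cong\sigma_*M$ for all $M$ of length at most $j$. We have shown that the finite sets $\Sigma_j$ are non-empty, and they form an inverse system. So there is an isomorphism $\sigma:R\to S$ with $\Phi=\sigma_*$. For almost every class $\cl(A)$, and for all of the countably many $M$, we then have
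\[
h_{\sigma_*M}(T\cl(A))=h_M(A)=h_{\sigma_*M}(\sigma A).
\]
These functions separate points. Hence $T\cl(A)=\cl(\sigma A)$ almost everywhere, and $T$ is standard.

It remains to prove uniqueness. Suppose that $\sigma\in\Aut(R)$ acts trivially on $\CC_u(R)$. Then $\sigma_*M\cong M$ for all finite $M$, so $\sigma$ fixes every open ideal. It therefore acts semilinearly on a subquotient $J/I\cong(R/\m^j)^2$, fixing every submodule. Since it fixes $Re_1$, $Re_2$ and $R(e_1+e_2)$, it multiplies $e_1$ and $e_2$ by the same unit. Since it fixes $R(e_1+ae_2)$, we get $\sigma(a)\equiv a$ modulo $\m^j$. This holds for all $j$, so $\sigma$ is the identity.

Finally, transposition on $\CC_0(R)$ is not induced by a ring automorphism. Its bijection on modules sends $R/\m^2$ to $(R/\m^2)^\vee$, which is not cyclic because $\dim_k\m/\m^2\geq2$. \qed

\subsection{The proof of Lemma~\ref{lem:summand}}

Put $\fb=\m^{2j}$. Given a non-zero finite module $C_1=R/\fc$, we will construct a finite cyclic module $C_2$ such that $C_1[\fb]^2$ is a direct summand of $C_2[\fb]$. Starting from $R/\m^j$ and iterating then proves the lemma.

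Powers of a regular sequence form a regular sequence, so there is a regular sequence $x,y$ in $\fb\cap\fc$. Put $\fa=(x,y)$ and $J=(x^2,y^2)$. Each $\fa^i/\fa^{i+1}$ is free over $R/\fa$, with basis the monomials of degree $i$ \cite[Theorem 16.2]{Matsumura}. This has two consequences.
\begin{itemize}
\item If $z\fa\subseteq J$, then $z\in\fa^2$. Indeed, $zx\in\fa^2$ gives $z\in\fa$, say $z=ax+by$. Then $bxy$ and $axy$ lie in $J$, so $a,b\in\fa$.
\item The map $\fa^2\to C_1^2$, given by $ax^2+bxy+cy^2\mapsto(a,c)$, is well defined. Its restriction to $J$ is surjective with kernel $\fc J$. So $J/\fc J\cong C_1^2$ is a direct summand of $\fa^2/\fc J$.
\end{itemize}
Let $D=R/\fc J$. By the first point, $D[\fb]=(\fa^2/\fc J)[\fb]$. By the second, $C_1[\fb]^2$ is a direct summand of $D[\fb]$.

The module $D$ may be infinite, so we truncate it. Since $D[\fb]$ is finite, we can choose $i$ with $D[\fb]\cap\m^iD=0$. The submodules $K_n=\{z\in D:\fb z\subseteq\m^nD\}$ decrease to $D[\fb]$. By Chevalley's lemma, there is $n\geq i$ with $K_n\subseteq D[\fb]\oplus\m^iD$. For $C_2=D/\m^nD$ we then have
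\[
C_2[\fb]=K_n/\m^nD\cong D[\fb]\oplus\frac{K_n\cap\m^iD}{\m^nD},
\]
as required. \qed

\section{Different rings with the same chain; the proof of Theorem~\ref{thm:ring}(B)}
\label{sec:close}

Let $\rho:P\to\Lambda$ be a local homomorphism of rings whose image has finite index. Let $t$ be an element of the maximal ideal of $\Lambda$.

\begin{definition}
An ideal $\fk\subseteq P$ is \emph{admissible} if $\rho$ maps it injectively onto an ideal of $\Lambda$, and one of the following holds:
\begin{itemize}
\item $\Lambda/\rho(\fk)$ is a discrete valuation ring with uniformizer $t$;
\item $\Lambda/\rho(\fk)$ is a field, and $t=0$ in $\Lambda$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:close}
If $\fk_1$ and $\fk_2$ are admissible, then $\Delta_u(P/\fk_1)\cong\Delta_u(P/\fk_2)$ for all $u\in\Z$.
\end{theorem}

\paragraph{Deduction of Theorem~\ref{thm:ring}(B) from Theorem~\ref{thm:close}}
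Let $\mathcal O$ be the normalization of $R/\p$, and let $\pi:R\to\mathcal O$ be the natural map. We write $W(\cdot)$ for Witt vectors.
\begin{itemize}
\item If $\p=\m$, then $\mathcal O=k$. Put $\Lambda=W(k)$ and $t=0$.
\item If $\dim R/\p=1$, then $\mathcal O\cong k'[[t]]$ for a finite field $k'$, and $R/\p$ has finite index in $\mathcal O$. Put $\Lambda=W(k')[[t]]$.
\end{itemize}
In both cases $\Lambda/p\Lambda=\mathcal O$. Denote this reduction by $\lambda\mapsto\bar\lambda$.

There is an $R$-linear injection $\iota:\mathcal O\to\m$. Indeed, $R/\p$ embeds in $R$, because $\p$ is associated. In the first case its image lies in $\m$, because $R$ is not a field. In the second case, multiplication by a high power of $t$ embeds $\mathcal O$ in $\m/\p$, whose image lies in $\m$.

Since $\mathcal O$ lies in the fraction field of $R/\p$, the $R$-linear map $\pi\iota$ is multiplication by $\pi\iota(1)$. This element lies in $t\mathcal O$. Lift it to $\delta\in t\Lambda$. Now let
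\[
P=\{(a,\lambda)\in R\times\Lambda:\pi(a)=\bar\lambda\},
\]
and let $\rho$ be the second projection. Then $P$ is local with residue field $k$, and is closed in $R\times\Lambda$. As $R\times\Lambda$ is a finitely generated $P$-module, $P$ is Noetherian by the Eakin--Nagata theorem \cite[Theorem 3.7]{Matsumura}. So $P$ is a ring in our sense, and $\rho$ is local with image of finite index. Put
\[
\fk_1=\{(0,p\lambda):\lambda\in\Lambda\},\qquad
\fk_2=\{(\iota(\bar\lambda),(\delta-p)\lambda):\lambda\in\Lambda\}.
\]
Both sets lie in $P$. Both are ideals, since multiplication by $(a,\alpha)\in P$ replaces the parameter $\lambda$ by $\alpha\lambda$. They map injectively onto $p\Lambda$ and $(\delta-p)\Lambda$. Each of $p$ and $\delta-p$, together with $t$, generates the maximal ideal of the regular ring $\Lambda$. So both ideals are admissible.

We have $P/\fk_1=R$. Let $S=P/\fk_2$. The element $p\in P$ is $(0,p)$. If it lay in $\fk_2$, its parameter $\lambda$ would satisfy $\bar\lambda=0$. Then $p=(\delta-p)\lambda$ would lie in $(\delta-p)p\Lambda$, which is impossible. Hence $pS\neq0$, and Theorem~\ref{thm:close} gives $\Delta_u(R)\cong\Delta_u(S)$. \qed

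\begin{remark}
For $R=\F_p[[t,x]]/(x^2)$, take $\iota(a)=ax$ and $\delta=0$. Then $S\cong(\Z/p^2)[[t]]$.
\end{remark}

\subsection{The proof of Theorem~\ref{thm:close}}

Call $0,1,t,t^2,\dots$ the \emph{monomials} of $\Lambda$. A matrix over $\Lambda$ is \emph{good} if its $GL\times GL$ orbit contains a (rectangular) diagonal matrix of monomials. A matrix over $P$ is good if its image under $\rho$ is good.

\begin{lemma}
\label{lem:orbits}
Let $\fk$ be admissible. Reduction modulo $\fk$ is a bijection from the orbits of good $n\times m$ matrices over $P$ to the orbits of all $n\times m$ matrices over $P/\fk$.
\end{lemma}

\begin{proof}
Let $A$ be any matrix over $P$. By the Smith normal form over $\Lambda/\rho(\fk)$, the matrix $\rho(A)$ is congruent modulo $\rho(\fk)$ to a good matrix. So $A$ can be made good by adding a matrix with entries in $\fk$. This proves surjectivity.

For injectivity, note that invertible matrices lift from $P/\fk$ to $P$. So it suffices to treat good matrices $A_1\equiv A_2$ modulo $\fk$. Distinct monomials generate distinct ideals of $\Lambda/\rho(\fk)$. By the uniqueness of the Smith normal form, we can write $\rho(A_i)=g_iDh_i^{-1}$ with the same diagonal matrix $D$ of monomials. The pair $(g_2^{-1}g_1,\,h_2^{-1}h_1)$ then solves
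\[
gD=Dh
\]
modulo $\rho(\fk)$.

The entries of this matrix equation involve disjoint sets of unknowns. Each has the form $ax=by$ with $a,b$ monomials, where a missing term is given coefficient $0$. If $a=b=0$, there is no condition. Otherwise we may assume that $a\neq0$ divides $b$. The equation is then equivalent to $x=(b/a)y$, both over $\Lambda/\rho(\fk)$ and as a sufficient condition over $\Lambda$. So our approximate solution is congruent to an exact solution $(g,h)$, and $g,h$ are invertible.

Put $g'=g_2gg_1^{-1}$ and $h'=h_2hh_1^{-1}$. These are congruent to the identity modulo $\rho(\fk)$, and $g'\rho(A_1)=\rho(A_2)h'$. Lift them to matrices $\tilde g,\tilde h$ over $P$ that are congruent to the identity modulo $\fk$. The entries of $\tilde gA_1-A_2\tilde h$ lie in $\fk\cap\ker\rho=0$. So $A_1$ and $A_2$ lie in the same orbit.
\end{proof}

\begin{lemma}
\label{lem:column}
Let $A$ be a good $n\times m$ matrix over $P$. There is a random column $z\in P^n$ such that $[A\,|\,z]$ is always good, and $z$ is Haar random modulo every admissible ideal.
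\end{lemma}

\begin{proof}
Let $D$ be a diagonal matrix of monomials $d_i$. Let $\xi$ be a column over $\Lambda$ whose entries are monomials times units. We first show that $[D\,|\,\xi]$ is good, by induction on the number of rows. If the matrix is non-zero, choose a non-zero entry that divides all the others.
\begin{itemize}
\item Suppose that this entry is $d_i$. A column operation clears $\xi_i$. Then $d_i$ splits off, and leaves a smaller matrix of the same shape.
\item Suppose that it is $\xi_i$. If $D$ has an $i$th column, subtract $(d_i/\xi_i)\xi$ from that column. Now $\xi_i$ is the only non-zero entry of its row, and row operations clear the rest of $\xi$. So $\xi_i$ splits off. What remains is diagonal, apart from at most one column with entries $-(d_i/\xi_i)\xi_j$ for $j\neq i$. This again has the same shape.
\end{itemize}

Now write $\rho(A)=gDh^{-1}$. Let $q'$ be the size of the residue field of $\Lambda$. Take the entries of $\xi$ to be independent copies of $t^e\epsilon$. Here $\epsilon$ is Haar random in $\Lambda^\times$, the exponent $e$ is independent of $\epsilon$ with $\mathbb P(e\geq i)=(q')^{-i}$ for $i\geq0$, and $t^0=1$. Then $[\rho(A)\,|\,g\xi]$ is good, and $g\xi$ is Haar random modulo $\rho(\fk)$ for every admissible $\fk$.

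Condition on the event $g\xi\in\rho(P)^n$. Since $\rho(P)\supseteq\rho(\fk)$, this event depends only on $g\xi$ modulo $\rho(\fk)$. It has positive probability, since $\rho(P)$ has finite index. Let $z$ be a Haar random element of the coset $\rho^{-1}(g\xi)$. Then $[A\,|\,z]$ is good. The law of $z$ is invariant under translation by $(\ker\rho)^n$, and the image of $z$ in
\[
\big(P/(\fk+\ker\rho)\big)^n=\big(\rho(P)/\rho(\fk)\big)^n
\]
is Haar random. Hence $z$ is Haar random modulo $\fk$.
\end{proof}

We can now prove Theorem~\ref{thm:close}. The bijections of Lemma~\ref{lem:orbits} are compatible with adding identity blocks. So the rule
\[
T:\ \cl(A\bmod\fk_1)\longmapsto\cl(A\bmod\fk_2)\qquad(A\text{ good})
\]
defines bijections $\CC_u(P/\fk_1)\to\CC_u(P/\fk_2)$ for all $u\in\Z$. They are homeomorphisms, because the good matrices of each size form a compact set.

By Lemma~\ref{lem:column}, $T$ intertwines the operations of adding a Haar random column. The transpose of a good matrix is good, so the same holds for rows. One step of $\Delta_u$ consists of adding a column and then a row. Thus $T$ intertwines the two chains, and it therefore preserves the stationary measure. \qed

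\section{Rings of depth one; the proof of Theorem~\ref{thm:rigid}(B)}
\label{sec:depthone}

Every complete discrete valuation ring with residue field $k$ is a quotient of $W(k)[[t]]$ in which $t$ is a uniformizer. By Theorem~\ref{thm:close} with $P=\Lambda$, all these rings have the same chains. They are not all isomorphic, and this settles the case where $R$ is one of them.

Assume now that $R$ has depth one and is not a discrete valuation ring, and that $q>2$. As before, we may take $u\geq0$. Inside the total ring of fractions of $R$, let
\[
R'=\{\gamma:\gamma\m\subseteq R\}.
\]
If $f\in\m$ is a non-zero-divisor, then $R/fR$ has a non-zero element killed by $\m$. Hence $R'\neq R$. No $\gamma\in R'$ satisfies $\gamma\m=R$, since $\m$ is not principal. So $R'\m\subseteq\m$, and $R'$ is a module-finite $R$-algebra.

Thus $R'$ is a product of local rings whose residue fields have more than two elements. Every element of $R'$ is therefore a sum of two units. It follows that $R'$ has a unit $\gamma\notin R$. Multiplication by $\gamma$ is an $R$-linear automorphism of $\m$, and it preserves Haar measure. Define a homeomorphism $T$ of each state space by
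\[
T\cl(A)=\cl(\gamma A)\qquad\text{for minimal }A.
\]

\paragraph{$T$ is an automorphism of the chain}
Add a Haar random column $z$ to a minimal matrix $A$ with $r$ rows.
\begin{itemize}
\item Given that $z\in\m^r$, the matrix $[A\,|\,z]$ is minimal. Its image $[\gamma A\,|\,\gamma z]$ has the same law as $[\gamma A\,|\,z]$.
\item If $z\notin\m^r$, choose $g\in GL_r(R)$ that sends $z$ to the last basis vector. A minimal form of $[A\,|\,z]$ is then $gA$ with its last row deleted. The same $g$ serves for $\gamma A$, so $T\cl[A\,|\,z]=\cl[\gamma A\,|\,z]$.
\end{itemize}
So $T$ commutes with adding a Haar random column. In the same way it commutes with adding a row, and hence with $\Delta_u$.

\paragraph{$T$ is not standard}
Suppose that $T$ agrees almost everywhere with a map \eqref{eqn:standard}. By continuity the two maps agree everywhere. Evaluate them on the $1\times(1+u)$ matrices $[f\ 0\ \cdots\ 0]$. Transposition can occur only if $u=0$, and then it fixes these matrices. We get $\sigma(f)R=\gamma fR$ for all $f\in\m$. Apply this to a non-zero-divisor $f$ and to $f^2$. It gives $\gamma^2f^2R=\gamma f^2R$, so $\gamma\in R$. This is a contradiction. \qed

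\section{Other comments}
\label{sec:comments}

Theorem~\ref{thm:ring}(B) is false without the hypothesis $pR=0$.

\begin{theorem}
\label{thm:example}
Let $R$ be the one-dimensional ring $\Z_p[x,y]/(x,y)^2$. If $\Delta_u(R)\cong\Delta_v(S)$, then $S\cong R$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the lattice isomorphism of Theorem~\ref{thm:bijection}(B). Put $J_j=(p^j,x,y)$ and $I_j=p^jJ_j$, and denote their images under $\varphi$ by $J_j'$ and $I_j'$. We have $R/J_j=\Z/p^j$ and $J_j/I_j\cong(R/J_j)^3$. By Lemma~\ref{lem:projective},
\[
S/\ann(J_j'/I_j')\cong\Z/p^j.
\]
The ideals of $S/J_{2j}'$ form a chain of length $2j$, so they are the powers of a principal maximal ideal. Hence $J_j'/J_{2j}'$ has annihilator $J_j'$. This module is a quotient of $J_j'/I_j'$, so $\ann(J_j'/I_j')\subseteq J_j'$. Both ideals have index $p^j$, and so they are equal.

Thus $S/J_j'\cong\Z/p^j$ and $(J_j')^2\subseteq I_j'\subseteq\n^j$. The ideal $L=\bigcap_jJ_j'$ therefore satisfies $S/L\cong\Z_p$ and $L^2=0$. So $S=\Z_p\oplus L$, where $L$ is a finitely generated $\Z_p$-module. Finally,
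\[
p^{j+1}\,|L/p^jL|=|S/\n^{j+1}|=|R/\m^{j+1}|=p^{j+1}\,p^{2j}
\]
for all $j$. Hence $L\cong\Z_p^2$, and $S\cong R$.
\end{proof}

\begin{remark}
Among the rings with $pR\neq0$ that fail the hypothesis of Theorem~\ref{thm:ring}(A), both behaviours occur. The ring of Theorem~\ref{thm:example} is determined by its chain, and $\Z_p$ is not. We have not classified these rings. Nor have we decided whether Theorem~\ref{thm:rigid}(B) holds when $q=2$.
\end{remark}

\end{document}
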